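# How many generative models does supervised selection need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article deals with classifiers obtained by fitting $M$ candidate models to each class separately, and then choosing one candidate per class with a criterion that sees all the data. We consider two equally likely classes on $[0,1]^d$, with densities bounded above and away from zero, and a log-odds function of unknown Hölder smoothness $\beta\in[\beta_-,\beta_+]$. Let $\Delta=\beta_+/(2\beta_++d)-\beta_-/(2\beta_-+d)$. To match, for every $\beta$, the minimax excess error rate of an unrestricted classifier with $n$ observations, a sample of order $n^{1+\Delta/M}$ is sufficient, and the exponent cannot be improved. For the classification entropy, the exact exponent is $1+2\Delta/M$. In both cases, order $\log n$ candidates per class are necessary and sufficient for minimax adaptation. The lower bounds hold for all models, fitting methods and selection criteria, provided each candidate is fitted on one class only. The upper bound for the error rate uses randomly rounded scores, with a seed common to the two classes, which are compared in lexicographic order.

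**Key-words:** Generative classification, Model selection, Error rate, Classification entropy, Minimax adaptation, Parallel repetition.

## 1 Introduction

A generative classifier describes each class by a fitted distribution and assigns a new observation to the class under which it is most probable. Usually several candidates are fitted to each class, for instance Gaussian mixtures with various numbers of components [9], and one of them has to be retained. Bouchard and Celeux [2] recommended a division of labour for this problem: parameters should be estimated with a measure of fit, and the classification purpose should enter when the model is selected. The present paper determines how well this strategy can perform, as a function of the number of candidates submitted to the selection step. We first recall the points of view from which the question has been approached.

The first point of view is to select by goodness of fit. Suppose that the classes have no parameter in common and that any combination of candidates is allowed. A criterion such as BIC is then a sum over the classes,

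$$\mathrm{BIC}(m_0,m_1)=\mathrm{BIC}_0(m_0)+\mathrm{BIC}_1(m_1),\tag{1}$$

so each class chooses its model without looking at the other one. This is cheap, but the experiments of [2] show that it can produce poor classifiers.

The second point of view is to assess the classifier itself. The cross-validated error rate, the conditional likelihood [6], the Bayesian Entropy Criterion (BEC) of [2] and the predictive deviance criterion of [18] are of this kind. In kernel discriminant analysis, Hall and Kang [8] showed that the best bandwidths for classification can be of a different order from the best bandwidths for density estimation. These works concern given families of models. They leave open whether a better family would make supervised selection unnecessary, or would reduce it to a handful of comparisons.

The third point of view is minimax theory. When the log-odds function has smoothness $\beta$, the best excess error rate obtainable from $n$ observations is of order $n^{-\rho(\beta)}$, where

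$$\rho(\beta)=\frac{\beta}{2\beta+d},$$

and model selection achieves such rates without knowledge of $\beta$ (see [19], and [1] for margin conditions). The class densities may be much rougher than their ratio. Kpotufe [12] showed that two kernel estimates with a common bandwidth can exploit the smoothness of the ratio up to the Lipschitz case. Holzmann and Meister [10] treated every smoothness with an estimator computed from both samples together. Obstacles to adaptation are also known in distributed estimation [17, 3], where they come from a limit on the number of bits transmitted. Here a fitted model may contain any amount of information, so those arguments do not apply.

We work with two equally likely classes whose densities on $[0,1]^d$ are bounded above and away from zero. The smoothness of the log-odds is an unknown number in $[\beta_-,\beta_+]$, and no margin condition is imposed. Put $\Delta=\rho(\beta_+)-\rho(\beta_-)$. With $M$ separately fitted candidates per class, we prove that the sample size needed to match an unrestricted classifier with $n$ observations is

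$$n^{1+\Delta/M}\ \text{ for the error rate},\qquad n^{1+2\Delta/M}\ \text{ for the classification entropy}.$$

The upper bounds hold up to a constant. The lower bounds hold, uniformly in $M$, with any smaller number in place of $\Delta$. Thus the strategy of [2] can be minimax adaptive with order $\log n$ candidates per class, and with $o(\log n)$ candidates it cannot, whatever the models and the criterion.

Section 2 sets up the problem and states the theorem. Section 3 constructs the optimal collections. Section 4 proves the lower bounds, and Section 5 discusses the scope of the result.

## 2 Generative collections and supervised selection

The classes $k=0,1$ have prior probability $1/2$ and densities $f_0,f_1$ on $[0,1]^d$. The log-odds function is $\phi=\log(f_1/f_0)$. The learning set consists of two independent iid samples $D_0,D_1$ of size $N$, drawn from $f_0$ and $f_1$.

Fix $R>0$ and $0<\beta_-<\beta_+<\infty$, and write $\rho_\pm=\rho(\beta_\pm)$. The Hölder norm $\|\phi\|_\beta$ is the maximum of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and of the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of highest order. Let

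$$\mathcal P_\beta=\{(f_0,f_1):\ \|\log f_0\|_\infty\le R,\ \|\log f_1\|_\infty\le R,\ \|\phi\|_\beta\le R\}.$$

The letters $c,C$ denote positive constants which may change from line to line. They depend only on $d,R,\beta_\pm$ and, in the lower bound, on the number $\varepsilon$ of Theorem 1.

An estimate $\hat\phi$ of the log-odds assigns $x$ to class 1 when $\hat\phi(x)>0$. Let $W$ be the set where this decision differs from the Bayes decision, and let $\ell(t)=\log(1+e^t)$. The *excess error rate* and the *excess classification entropy* (the excess conditional log-loss) are

$$\mathcal E_1(\hat\phi)=\frac12\int_W|f_1-f_0|,\qquad 
\mathcal E_2(\hat\phi)=\int\frac{f_0+f_1}2\Big\{\ell(\hat\phi)-\ell(\phi)-\ell'(\phi)(\hat\phi-\phi)\Big\}.$$

Since the log-densities are bounded,

$$c\int_W|\phi|\le\mathcal E_1\le C\int_W|\phi|,\qquad 
c\int\min\{1,(\hat\phi-\phi)^2\}\le\mathcal E_2\le C\int(\hat\phi-\phi)^2.\tag{2}$$

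A *candidate* for class $k$ is any measurable real-valued score $g(D_k,\omega,x)$. It plays the role of a fitted log-density at $x$. The random seed $\omega$ is independent of the data and common to all candidates. A *procedure with $M$ candidates per class* consists of candidates $g_{k,1},\dots,g_{k,M}$ for $k=0,1$, together with indices $\hat m_0,\hat m_1$ which are arbitrary measurable functions of $(D_0,D_1,\omega)$. It returns

$$\hat\phi(x)=g_{1,\hat m_1}(D_1,\omega,x)-g_{0,\hat m_0}(D_0,\omega,x).$$

For $q\in\{1,2\}$ and real $n\ge2$, let $N_q(n,M)$ be the smallest integer $N\ge n$ for which some such procedure satisfies

$$\sup_{\mathcal P_\beta}E\,\mathcal E_q(\hat\phi)\le n^{-q\rho(\beta)}\qquad\text{for every }\beta\in[\beta_-,\beta_+].\tag{3}$$

The right-hand side is the usual minimax rate for $n$ observations. The ratio $N_q(n,M)/n$ therefore measures the cost of the generative strategy.

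**Theorem 1** *For every $\varepsilon\in(0,1)$ there are $c,C,n_0>0$ such that, for all $n\ge n_0$, all $M\ge1$ and $q\in\{1,2\}$,*

$$c\,n^{1+(1-\varepsilon)q\Delta/M}\ \le\ N_q(n,M)\ \le\ C\,n^{1+q\Delta/M}.$$

*The lower bound remains true if $(\hat m_0,\hat m_1)$ is chosen by an oracle who also knows $f_0$ and $f_1$. The upper bound is attained with $\hat m_0=\hat m_1$, chosen on one validation sample.*

**Corollary 1** *For $\lambda\in(0,1]$, consider the requirement that $E\,\mathcal E_q=O(N^{-\lambda q\rho(\beta)})$ uniformly over $\beta\in[\beta_-,\beta_+]$ and $\mathcal P_\beta$.*

*(i) With a fixed number $M$ of candidates per class, it can be met if and only if $\lambda\le M/(M+q\Delta)$.*

*(ii) With $M_N$ candidates per class, it can be met for $\lambda=1$ if and only if $\liminf M_N/\log N>0$.*

PROOF. Surplus observations can be discarded, and $\rho(\beta)\ge\rho_->0$. So the requirement can be met exactly when $N_q(cN^\lambda,M)\le N$ for some $c\in(0,1]$ and all large $N$. Both statements now follow from Theorem 1, letting $\varepsilon\to0$ in (i) and taking $\varepsilon=1/2$ in (ii). □

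A few remarks clarify what is covered.

- A candidate may include any tuning, selection or averaging carried out within its class. By (1), BIC over a product collection of any size is a procedure with $M=1$. So are AIC, likelihood cross-validation within each class, and Bayesian prediction with independent priors on the two densities. By Corollary 1, none of them is minimax adaptive.
- BEC or the cross-validated error rate, computed over an $M\times M$ table of class models as in the computer vision study of [2], is a procedure with $M$ candidates per class. For a well designed collection, the diagonal of the table already gives the best exponent.
- Models in which a parameter is estimated from both classes, such as a pooled variance matrix, are outside the definition.
- Scores need not be normalized, which strengthens the lower bound. The scores of Section 3 are bounded by a common constant. They become log-densities on $\mathbb R^d$, with the same $\hat\phi$ on the cube, if one subtracts this constant and puts the missing mass outside the cube.

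## 3 The lexicographic collection

Each sample is split in two. The first $N'=\lceil N/2\rceil$ observations are used for fitting and the others for selection.

### 3.1 Fitting one class

The densities in $\mathcal P_\beta$ need not be smooth, so each fitted log-density may have a large bias. We use a contrast for which the two biases cancel. Let $\mathcal V$ be the space of polynomials of degree less than $\beta_+$. For a bounded function $g$ on $[0,1]^d$, put

$$\Psi_g(P)=\int_{[0,1]^d}\big(e^{g-P}+P\big),\qquad P\in\mathcal V.$$

Up to a constant, this is the Itakura–Saito divergence between $e^g$ and $e^P$. Its stationarity equations are of the kind used in entropy balancing [7].

The function $\Psi_g$ is strictly convex. Since $e^{-z}+z\ge|z|$, we have $\Psi_g(P)\ge\int|P-g|+\int g$. Hence $\Psi_g$ has a unique minimizer $\Pi g$. If $\|g\|_\infty\le b$, comparison with $P=0$ gives $\int|\Pi g-g|\le e^b+b$. As $\mathcal V$ has finite dimension, $\Pi g$ lies in a closed Euclidean ball $\mathcal B_b\subset\mathcal V$ which does not depend on $g$. The identity $\Psi_{g+P_0}(P+P_0)=\Psi_g(P)+\int P_0$ gives

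$$\Pi(g+P_0)=\Pi g+P_0\qquad(P_0\in\mathcal V).\tag{4}$$

On $\mathcal B_b$ the function $\Psi_g$ is strongly convex, uniformly in $g$. So if $\tilde P$ minimizes another smooth function $\tilde\Psi$ over $\mathcal B_b$, then

$$c_b\|\tilde P-\Pi g\|^2\le\Psi_g(\tilde P)-\Psi_g(\Pi g)\le(\Psi_g-\tilde\Psi)(\tilde P)-(\Psi_g-\tilde\Psi)(\Pi g).$$

The mean value theorem yields

$$\|\tilde P-\Pi g\|_\infty\le C_b\sup_{\mathcal B_b}\|\nabla\tilde\Psi-\nabla\Psi_g\|.\tag{5}$$

For an integer $l\ge0$, let $h=2^{-l}$. On each dyadic cube $I=x_I+h[0,1]^d$, define $\hat g_{k,l}(x)=\hat P((x-x_I)/h)$, where $\hat P$ is the minimizer of least norm over $\mathcal B_R$ of

$$\hat\Psi(P)=\frac1{N'h^d}\sum_{X\in I}e^{-P((X-x_I)/h)}+\int_{[0,1]^d}P.$$

The sum runs over the fitting observations of class $k$. The functions $\hat g_{k,l}$ are bounded by a constant. Write $\hat\phi_l=\hat g_{1,l}-\hat g_{0,l}$ and $e_l=\hat\phi_l-\phi$.

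**Proposition 1** *For $\beta\in[\beta_-,\beta_+]$, $(f_0,f_1)\in\mathcal P_\beta$ and every $x$,*

$$E\,e_l(x)^2\le C\big(2^{-2l\beta}+2^{ld}/N\big).$$

PROOF. Fix the cube $I$ containing $x$ and let $g_k(y)=\log f_k(x_I+hy)$. For class $k$ we have $E\hat\Psi=\Psi_{g_k}$. At each point of $\mathcal B_R$, any derivative of fixed order of $\hat\Psi-\Psi_{g_k}$ is centred and has variance at most $C/(Nh^d)$. The Sobolev embedding on $\mathcal B_R$ therefore gives

$$E\sup_{\mathcal B_R}\|\nabla\hat\Psi-\nabla\Psi_{g_k}\|^2\le C/(Nh^d).$$

By (5), $E\|\hat P-\Pi g_k\|_\infty^2\le C/(Nh^d)$.

Taylor's formula gives $g_1-g_0=P_0+w$ with $P_0\in\mathcal V$ and $\|w\|_\infty\le Ch^\beta$. By (4),

$$\Pi g_1-\Pi g_0-(g_1-g_0)=\Pi g_1-\Pi(g_1-w)-w.$$

This is at most $Ch^\beta$ in sup norm, by (5) applied to $\Psi_{g_1}$ and $\Psi_{g_1-w}$ with $b=R+C$. □

### 3.2 Building and choosing the candidates

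For $\rho\in[\rho_-,\rho_+]$, let $l(\rho)$ be the smallest integer $l$ with $2^{ld}\ge n^{1-2\rho}$. Put $\tau_l=(2^{ld}/n)^{1/2}$. For $\rho=\rho(\beta)$ we have

$$2^{-l(\rho)\beta}\le n^{-\rho}\le\tau_{l(\rho)}\le2^{d/2}n^{-\rho}.\tag{6}$$

For $m=1,\dots,M$, let $\bar\rho_m=\rho_-+(m-1)\Delta/M$ and $l_m=l(\bar\rho_m)$.

For the entropy, the candidates are simply $g_{k,m}=\hat g_{k,l_m}$.

For the error rate, only the order of the two scores matters, and one candidate can carry several resolutions. Let $\omega$ be uniform on $[0,1]$, and define the integer digits

$$Z_{k,l}(x)=\lfloor\hat g_{k,l}(x)/\tau_l+\omega\rfloor.$$

Take a deterministic number $B$ such that $B\ge2|Z_{k,l}(x)|+2$ always holds, and put

$$g_{k,m}=\tau_{l_m}\sum_{l=0}^{l_m}B^{\,l-l_m}Z_{k,l}.\tag{7}$$

This score is within $2\tau_{l_m}$ of $\hat g_{k,l_m}$. The sign of $g_{1,m}-g_{0,m}$ is that of $Z_{1,l}-Z_{0,l}$ at the largest $l\le l_m$ where the digits differ. Thus a fine resolution decides when it sees a large difference, and otherwise it usually defers to a coarser one. This imitates Lepski's method [13], although neither class sees the other. Rounding with a common random offset is borrowed from replicable learning [11].

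Finally, $\hat m_0=\hat m_1$ is the index minimizing the error rate ($q=1$) or the conditional log-loss ($q=2$) on the validation observations.

**Proposition 2** *If $N\ge n^{1+q\Delta/M}$, this procedure satisfies $\sup_{\mathcal P_\beta}E\,\mathcal E_q\le Cn^{-q\rho(\beta)}$ for every $\beta\in[\beta_-,\beta_+]$.*

PROOF. Let $\rho=\rho(\beta)$, and choose $m$ with $\bar\rho_m\le\rho\le\bar\rho_m+\Delta/M$. Then $l^*=l(\rho)\le l_m$. We first bound the risk of the $m$-th pair of candidates.

For $q=2$, Proposition 1, (2) and (6) give the bound $C(n^{-2\rho}+n^{1-2\bar\rho_m}/N)\le Cn^{-2\rho}$.

For $q=1$, fix $x$ with $\phi(x)\ne0$. A wrong decision at $x$ implies one of the following two events.

- For some $l\in[l^*,l_m]$, the digits $Z_{1,l},Z_{0,l}$ differ in the wrong direction. Then $\hat\phi_l$ and $\phi$ have opposite signs, so both are at most $|e_l|$ in absolute value. Given the data, the digits differ with probability at most $|\hat\phi_l|/\tau_l$. The expectation of $|\phi(x)|$ on this event is therefore at most $Ee_l^2/\tau_l$.
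- The digits at level $l^*$ are equal. Then $|\hat\phi_{l^*}|<\tau_{l^*}$, so $|\phi|\le\tau_{l^*}+|e_{l^*}|$.

The $\tau_l$ increase geometrically and $2^{ld}/N=\tau_l^2n/N$. Hence the risk is at most

$$Cn^{-\rho}+C\sum_{l=l^*}^{l_m}\Big(\frac{n^{-2\rho}}{\tau_l}+\frac nN\tau_l\Big)\le C\Big(n^{-\rho}+\frac nN\,n^{-\bar\rho_m}\Big)\le Cn^{-\rho}.$$

It remains to account for selection. The number $M'$ of distinct values of $l_m$ is at most $C\log n$. Condition on the fitted candidates, and group the validation data into $\lfloor N/2\rfloor$ independent pairs with one observation from each class.

For $q=1$, Hoeffding's inequality shows that selection adds at most $C\sqrt{\log(2M')/N}$ to the expected loss. For $q=2$, the excess log-loss on a validation pair is bounded and has mean $\mathcal E_2$. Its second moment is at most $C\mathcal E_2$, by (2) and the boundedness of the scores. By Bernstein's inequality, with probability at least $1-2M'e^{-t}$, every empirical excess loss is within $\mathcal E_2/2+Ct/N$ of its mean. So the expected loss after selection is at most three times the smallest loss, plus $C\log(2M')/N$. Since $\rho_+<1/2$, both remainders are at most $Cn^{-q\rho}$. □

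Applying Proposition 2 with a large constant multiple of $n$ in place of $n$ gives (3). This proves the upper bound of Theorem 1.

## 4 Limits of an arbitrary collection

We construct slightly more than $M$ classification problems, of different smoothness, which all have the same sample from class 1. We then show that a candidate for class 1 almost never serves two of them. To serve the rougher problem, it must follow fine details of its density. It then carries sampling noise, which is harmful in the smoother problem, where these details are common to both classes.

### 4.1 A family of coupled problems

Fix $q$, put $\delta=\varepsilon/2$, and let

$$J=\lceil(1+\delta)M\rceil,\qquad K=n^{\Delta/(J-1)},\qquad\Lambda=K^{q(1-\delta)}.$$

Since $J-1\le(1+\delta)M$, we have $\Lambda\ge n^{(1-\varepsilon)q\Delta/M}$. It is enough to find constants $K_0\ge2$ and $n_0$ such that (3) is impossible when

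$$K\ge K_0,\qquad n\ge n_0,\qquad n\le N\le n\Lambda.\tag{8}$$

Indeed, if $K<K_0$ then $N_q\ge n\ge n\Lambda/K_0^2$ by definition. We assume (8) from now on. It implies $M<J\le\log n$.

**Constants.** Consider the density $\pi(v)=\frac{315}{256}(1-v^2)^4$ on $[-1,1]$, and let $s(v)=-\pi'(v)/\pi(v)=8v/(1-v^2)$. Under $\pi$, both $Es^4$ and $Es'$ are finite, and

$$E[s(v)\mathbf 1\{v>0\}]=\pi(0)>1,\qquad E[s(v)v]=1.\tag{9}$$

Define $\alpha\in(0,1/4)$ by $\mathcal H(\sqrt\alpha)=\delta/2$, where $\mathcal H$ is the binary entropy function in bits. Set

$$\theta=\frac1{640(1+Es^2)},\qquad\eta=\frac\alpha{25},\qquad\Gamma=\frac4\delta.$$

The remaining constants are chosen in this order: $\kappa$ small (Lemma 1), $A\ge1$ large (Lemma 2), $K_0$ large, and $n_0$ large. An event is called *typical* if its probability is at least $1-Cn^{-c}$.

**Scales.** For $i=1,\dots,J$, define $\beta_i$ by $\rho(\beta_i)=\rho_+-(i-1)\Delta/(J-1)$, so that a larger index means less smoothness. Let

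$$r_i=n^{-\rho(\beta_i)},\qquad a_i=Ar_i.$$

Then $a_{i+1}=Ka_i$ and $\sum_ia_i\le2An^{-\rho_-}$. Let $h_i$ be the smallest power of two with $a_ih_i^{-\beta_i}\le\kappa$. As $r_i^{-d/\beta_i}=nr_i^2$,

$$c\,nr_i^2\le h_i^{-d}\le C\,nr_i^2.\tag{10}$$

In particular $h_1\ge\dots\ge h_J$ when $K_0$ is large.

**Blocks and cells.** The *core* of a cube is the concentric cube of half its side. Fix a smooth function $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to 1 on the core. Write $\psi_I$ for its rescaling to a cube $I$.

Divide $[0,1/2]^d$ into $G$ equal dyadic cubes, called *blocks*, with $\log^6n\le G\le2^d\log^6n$. For each $i$, divide the core of every block into cubes of side $h_i$, called *cells of level $i$*. Each block contains $\nu_i=4^{-d}h_i^{-d}/G$ of them. The cube $I_*=[1/2,1]^d$ is reserved for normalization.

**Random parameters.** Let $H=2^T$ be the power of two with $\sqrt K\le H<2\sqrt K$. To *perturb* an integer $u\in\{0,\dots,H-1\}$, write it with $T$ bits, most significant first, and choose a position uniformly. Keep the earlier bits, flip the chosen bit, and redraw the later bits uniformly. If $u$ is uniform and $u'$ is its perturbation, then $u\ne u'$ and the pair $(u,u')$ is exchangeable.

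Make the following draws, all with independent randomness.

1. For each cell $I$ of each level, draw $v_I$ from $\pi$. Let $V_i=\sum v_I\psi_I$, the sum being over the cells of level $i$.
2. For each level $i$ and block $b$, draw $u_{i,b}$ uniformly from $\{0,\dots,H-1\}$.
3. For each $j\le J$ and block $b$, draw a *type* $t^j_b$. It equals $i\in\{j+1,\dots,J\}$ with probability $1/(4(i-j)^2)$, and 0 otherwise. Type 0 has probability at least $1/2$.
4. For $i>j$, let $u^j_{i,b}$ be a perturbation of $u_{i,b}$ if $t^j_b=i$. Otherwise let $u^j_{i,b}=u_{i,b}$.

For a vector $u$ indexed by the blocks, let $U[u]=H^{-1}\sum_bu_b\psi_b$. Define

$$f_1=\prod_{i=1}^J(1+a_iV_i)\,e^{\theta a_iU[u_i]}+\mu\psi_{I_*},\qquad 
f_0^j=\prod_{i>j}(1+a_iV_i)\,e^{\theta a_iU[u^j_i]}+\mu^j\psi_{I_*},$$

where the numbers $\mu,\mu^j$ make the integrals equal to one. They are $O(a_J)$. *Problem $j$* is the pair $(f_0^j,f_1)$, and its losses are denoted by $\mathcal E_q^j$. On the blocks, its log-odds function is

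$$\phi^j=\sum_{i\le j}\Big\{\log(1+a_iV_i)+\theta a_iU[u_i]\Big\}+\sum_{i>j}\theta a_iU[u_i-u^j_i].\tag{11}$$

The first sum is at most $6a_j$ in absolute value. The second sum vanishes on blocks with $t^j_b=0$.

Given the parameters, draw independent samples $D_1,D_0^1,\dots,D_0^J$ of size $N$ from $f_1,f_0^1,\dots,f_0^J$.

**Lemma 1** *If $\kappa$ is small enough, problem $j$ belongs to $\mathcal P_{\beta_j}$ for all values of the parameters.*

PROOF. The densities tend to 1 uniformly, so their logarithms are bounded by $R$ for large $n$. A derivative of order $k\le\lceil\beta_+\rceil$ of $\log(1+a_iV_i)$ is at most a constant times $a_ih_i^{-k}$. By interpolation, for $i\le j$,

$$\|\log(1+a_iV_i)\|_{\beta_j}\le C_1a_ih_i^{-\beta_j}\le C_1K^{i-j}a_jh_j^{-\beta_j}\le C_1\kappa K^{i-j},$$

where $C_1$ depends only on $d,\beta_+$ and $\psi$. With $\kappa=R/(4C_1)$, these norms add up to at most $R/2$. The other terms of (11), and the part of $\phi^j$ supported in $I_*$, have total norm $O(a_JG^{\beta_+/d})$. This tends to zero. □

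The main step is the following exclusion property.

**Proposition 3** *Let $j<i$. Let $g$ be any candidate for class 1, fitted on $D_1$. Let $g'$ and $g''$ be any candidates for class 0, fitted on $D_0^j$ and $D_0^i$ respectively. Under (8), the probability that both*

$$\mathcal E_q^i(g-g'')\le\Gamma r_i^q\tag{12}$$

*and*

$$\mathcal E_q^j(g-g')\le\Gamma r_j^q\tag{13}$$

*hold is at most $Cn^{-c}$.*

It is proved in Sections 4.2 to 4.4, where $i,j,g,g',g''$ are fixed.

### 4.2 An accurate candidate is unstable

From now on, "cell" means cell of level $i$. We write $\langle\cdot\rangle_b$ for an average over the $\nu_i$ cells of block $b$, and $\Omega_b$ for the union of their cores. The volume of $\Omega_b$ is $8^{-d}/G$.

Let $\chi(t)=\mathbf 1\{t>0\}$ if $q=1$, and $\chi(t)=\max(-1,\min(1,t))$ if $q=2$. For a cell $I$, let $Q_I$ and $Q'_I$ be the averages over its core of

$$\chi\Big(\frac{g-g''}{a_i}\Big)\qquad\text{and}\qquad\chi\Big(\frac{g'-g''}{a_i}\Big).$$

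Thus $g''$ serves as a common reference for $g$ and $g'$. A block $b$ is *resolved* if $\langle|Q_I-\chi(v_I)|\rangle_b\le20\theta$. Let $\mathcal U$ be the set of unresolved blocks with $t^i_b=0$.

Write $s_I=s(v_I)$. By (10), $\nu_i\ge cn^{1-2\rho_+}/G$. So (9), Chebyshev's inequality and a union bound show that typically, for all $b$,

$$\langle s_I\chi(v_I)\rangle_b\ge\tfrac34,\qquad\langle s_I^2\rangle_b\le1+Es^2,\qquad\langle\mathbf 1\{|v_I|<3\theta\}\rangle_b\le9\theta.\tag{14}$$

**Lemma 2** *If $A$ is large enough, (12) and (14) imply $|\mathcal U|\le\eta G$.*

PROOF. Let $b\in\mathcal U$. By (11), on the core of a cell $I\subset b$,

$$|\phi^i/a_i-v_I|\le a_i+\theta+6/K\le2\theta.$$

Suppose $q=1$. If $|v_I|\ge3\theta$, then on this core $\phi^i$ has the sign of $v_I$ and $|\phi^i|\ge\theta a_i$. The proportion of the core misclassified by $g-g''$ is then $|Q_I-\chi(v_I)|$. By (14), such misclassified points make up a proportion at least $11\theta$ of $\Omega_b$.

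Suppose $q=2$. Since $\chi$ is 1-Lipschitz with values in $[-1,1]$, the average over $\Omega_b$ of $\min(2a_i,|g-g''-\phi^i|)$ is at least $18\theta a_i$.

By (2), and Jensen's inequality when $q=2$, the block contributes at least $c_1a_i^q/G$ to $\mathcal E^i_q$, where $c_1$ does not depend on $A$. Hence $|\mathcal U|\le\Gamma G/(c_1A^q)$. □

The next lemma rests on the integration by parts behind the van Trees inequality [5]. Its use to show that accuracy forces sensitivity to the sample is related to the score attack of [4] and to lower bounds for replicable algorithms [11]. Put

$$\gamma=\Lambda^{-1/2}K^{-\delta/8}.$$

**Lemma 3** *Typically, every resolved block satisfies $\langle|Q_I-Q'_I|\rangle_b\ge\gamma$.*

PROOF. Let $v$ be the vector of the $v_I$ of level $i$. Condition throughout on the seed, on all the other parameters, and on $D_0^i$. The density $f_0^i$ does not involve $v$, so the coordinates of $v$ remain iid with density $\pi$. Now $Q$ is a function of $D_1$, and $Q'$ is a function of $D_0^j$. These two samples are independent given $v$.

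The density $f=f_0^j$, including its normalizing term, is affine in $v$. Its derivative with respect to $v_I$ satisfies $|\partial_I\log f|\le Ca_i(\mathbf 1_I+h_i^d\mathbf 1_{I_*})$. Together with (8) and (10), this gives

$$\sum_I|\partial_I\log f(x)|\le Ca_i,\qquad N\int(\partial_I\log f)^2f\le CNa_i^2h_i^d\le C\Lambda.\tag{15}$$

Let $p(v,D)=\prod_I\pi(v_I)\prod_{X\in D}f(X)$ be the joint density of $(v,D_0^j)$, and put

$$\xi_I=\sum_{X\in D_0^j}\partial_I\log f(X),\qquad\zeta_I=s_I-\xi_I=-\partial_I\log p.$$

For every block,

$$\langle Q_Is_I\rangle_b=\langle(Q_I-Q_I')\zeta_I\rangle_b+\langle Q_I\xi_I\rangle_b+\langle Q'_I\zeta_I\rangle_b.\tag{16}$$

*The last two terms are small.* Given $(v,D_1)$, the variable $\sum_{I\subset b}Q_I\xi_I$ is a sum of $N$ independent centred terms bounded by $Ca_i$. Its second moment is at most $CNa_i^2$.

For the other term, fix $D_0^j$ and let $\partial=\sum_{I\subset b}Q_I'\partial_I$. This is a derivative in a direction which does not depend on $v$. The function $p$ is a polynomial in $v$ whose gradient vanishes on the boundary of the parameter cube, so $\int\partial^2p\,dv=0$. Since $f$ is affine in $v$, it follows that

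$$E(\partial\log p)^2=-E\,\partial^2\log p=E\Big[\sum_{I\subset b}Q_I'^2s'(v_I)+\sum_{X\in D_0^j}(\partial\log f(X))^2\Big]\le C(\nu_i+Na_i^2).$$

As $i\ge2$, we have $nr_i^2\ge K^2n^{1-2\rho_+}\ge\Lambda n^{1-2\rho_+}$. Each of the last two terms of (16) therefore has second moment at most

$$C\,\frac{\nu_i+Na_i^2}{\nu_i^2}\le\frac{CG^2\Lambda}{nr_i^2}\le CG^2n^{-(1-2\rho_+)}.\tag{17}$$

Typically, their sum is at most $1/8$ in every block.

*Large values of $\zeta_I$ are negligible.* Let $L=1/(8\gamma)$, so that $K^{\delta/8}/8\le L\le K$. We have $E(|s_I|-L)_+\le Es^2/L$. By (15) and Rosenthal's inequality with exponent $k=16/\delta$,

$$E\big[(|\xi_I|-L)_+\mid v\big]\le L\,E\big[|\xi_I/L|^k\mid v\big]\le CK^{1-k\delta/8}=C/K.$$

Both bounds are below $1/64$ when $K_0$ is large.

The variance of $\langle(|s_I|-L)_+\rangle_b$ is at most $C/\nu_i$. By (15), changing one observation changes $\sum_{I\subset b}(|\xi_I|-L)_+$ by at most $Ca_i$. The Efron–Stein inequality then bounds the variance of $\langle(|\xi_I|-L)_+\rangle_b$, given $v$, by (17). So typically, in every block,

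$$\big\langle(|s_I|-L)_++(|\xi_I|-L)_+\big\rangle_b\le\tfrac1{16}.$$

*Conclusion.* Since $|Q_I-Q'_I|\le2$, on these typical events (16) gives

$$\langle Q_Is_I\rangle_b\le2L\langle|Q_I-Q'_I|\rangle_b+\tfrac14.$$

If $b$ is resolved, then $\langle(Q_I-\chi(v_I))^2\rangle_b\le40\theta$. By (14) and the Cauchy–Schwarz inequality,

$$\langle Q_Is_I\rangle_b\ge\tfrac34-\sqrt{40\theta(1+Es^2)}=\tfrac12.$$

Hence $\langle|Q_I-Q'_I|\rangle_b\ge1/(8L)=\gamma$. □

### 4.3 The classification entropy

PROOF OF PROPOSITION 3 FOR $q=2$. Here $\gamma=K^{-1+7\delta/8}$. By Hoeffding's inequality, typically at least $G/5$ blocks have $t^i_b=t^j_b=0$. Assume this event, (14), the event of Lemma 3, and (12). By Lemma 2, at least $G/10$ of these blocks are resolved.

On each of them $|\phi^j|\le6a_j\le6a_i/K$. So Lemma 3 gives

$$\gamma\le\langle|Q_I-Q'_I|\rangle_b\le\frac6K+\frac1{|\Omega_b|}\int_{\Omega_b}\min\Big(2,\frac{|g-g'-\phi^j|}{a_i}\Big).$$

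For large $K_0$ we have $6/K\le\gamma/2$. By (2) and Jensen's inequality,

$$\mathcal E_2^j(g-g')\ge c\gamma^2a_i^2\ge cK^{7\delta/4}r_j^2>\Gamma r_j^2.$$

Thus (13) fails. □

### 4.4 The error rate

For the error rate, a difference between $g$ and $g'$ costs nothing when it has the right sign. We have to show that it cannot have the right sign nearly all the time. This is the purpose of the variables $u_{i,b}$.

Consider the following *comparison game*. One player receives a uniform $u\in\{0,\dots,H-1\}$, and the other receives its perturbation $u'$. Without communicating, they answer $z,z'\in\{0,\dots,\Sigma-1\}$. They win if $(z-z')(u-u')>0$. The next lemma is a variant of the classical arguments on the communication needed to compare two integers (see [14]).

**Lemma 4** *If $2\Sigma\le H^{1-\delta/2}$, every strategy loses with probability at least $\alpha$.*

PROOF. It suffices to consider deterministic strategies $z(\cdot),z'(\cdot)$ whose losing probability $\lambda$ is at most $1/4$. The function $Z=z+z'$ takes at most $2\Sigma$ values. By exchangeability, with probability at least $1-2\lambda$ the players would win on both $(u,u')$ and $(u',u)$. In that case $Z(\max(u,u'))>Z(\min(u,u'))$.

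Condition on the flipped position and on the earlier bits. Then $\max(u,u')$ and $\min(u,u')$ are independent. They are uniform among the integers with this prefix whose next bit is 1 and 0 respectively. Let $P_1,P_0$ be the corresponding laws of $Z$, and let $w=\sum_y\min(P_0(y),P_1(y))$. Bounding both laws below by their minimum shows that the strict inequality above fails with conditional probability at least $w^2/2$. Hence $Ew^2\le4\lambda$, and $Ew/2\le\sqrt\lambda$.

Given the prefix, the next bit of a uniform $u$ can be guessed from $Z(u)$ with error probability $w/2$. The entropy of $u$ is $T$. The chain rule, Fano's inequality and the concavity of $\mathcal H$ give

$$T\le\log_2(2\Sigma)+T\,E\,\mathcal H(w/2)\le(1-\delta/2)T+T\,\mathcal H(\sqrt\lambda).$$

Therefore $\lambda\ge\alpha$. □

A bound on the expected number of wins would not be enough, because a criterion can pick the candidates that happen to do well on the sample. We use Rao's concentration form of Raz's parallel repetition theorem [16].

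**Concentration bound (Rao [15]).** *For every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ with the following property. Consider a finite two-player one-round game with at most $\Sigma\ge2$ answers per player, which no strategy wins with probability greater than $1-\alpha$. Draw $k$ independent pairs of questions, and let each player answer as a function of all $k$ of his own questions. Then the probability of winning more than $(1-\alpha/2)k$ games is at most $C_\alpha\exp(-c_\alpha k/\log\Sigma)$.*

By conditioning, the bound also holds for randomized strategies.

PROOF OF PROPOSITION 3 FOR $q=1$. Here $\gamma=K^{-1/2+3\delta/8}$. Let

$$\mathcal G=\{b:\ t_b^i=0,\ t_b^j=i\},\qquad p_*=\frac1{4(i-j)^2}\ge\frac1{4\log^2n}.$$

The set $\mathcal U$ and the types $t^i$ are jointly independent of the types $t^j$. Since $p_*^2G\ge\log^2n/16$, Hoeffding's inequality shows that typically

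$$|\mathcal G|\ge p_*G/4,\qquad|\mathcal G\cap\mathcal U|\le p_*|\mathcal U|+\eta p_*G.\tag{18}$$

*The candidates define a strategy.* For each $b\in\mathcal G$, consider the comparison game with questions $u_{i,b},u^j_{i,b}$ and answers

$$z_b=\lfloor2\langle Q_I\rangle_b/\gamma\rfloor,\qquad z'_b=\lfloor2\langle Q'_I\rangle_b/\gamma\rfloor.$$

The number of possible answers is $\Sigma=\lfloor2/\gamma\rfloor+1\le3H^{1-3\delta/4}$. So Lemma 4 applies when $K_0$ is large.

Condition on the seed, on $t^i$ and $t^j$, on $D_0^i$, and on all the parameters of $f_1,f_0^j,f_0^i$ other than these questions. The density $f_0^i$ does not involve the questions, so they remain independent across $b\in\mathcal G$, with the law of the game. The first player can compute $f_1$ from his questions, draw $D_1$ privately and produce $(z_b)$. The second player can likewise compute $f_0^j$, draw $D_0^j$ and produce $(z'_b)$.

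We have $p_*G/4\ge\log^4n/16$ and $\log\Sigma\le C\log n$. By (18) and the concentration bound, typically

$$\text{at most }(1-\alpha/2)|\mathcal G|\text{ of these games are won.}\tag{19}$$

*Small losses would make this strategy win too often.* Assume (14), (18), the event of Lemma 3, and both (12) and (13). By Lemma 2 and (18), at most $2\eta p_*G\le8\eta|\mathcal G|$ blocks of $\mathcal G$ are unresolved.

Let $b\in\mathcal G$. By (11), on $\Omega_b$,

$$\big|\phi^j-\theta a_i(u_{i,b}-u^j_{i,b})/H\big|\le6a_j\le\theta a_i/(2H),$$

where the last inequality holds for large $K_0$ because $H<2\sqrt K$. So $\phi^j$ has the sign of $u_{i,b}-u^j_{i,b}$ on $\Omega_b$, and $|\phi^j|\ge\theta a_i/(2H)$ there.

Call $b$ *spoiled* if $g-g'$ misclassifies a proportion greater than $\gamma/4$ of $\Omega_b$ in problem $j$. By (2), a spoiled block contributes to $\mathcal E_1^j$ at least

$$\frac{c\gamma a_i}{HG}\ge\frac{cK^{3\delta/8}K^{i-j-1}r_j}G\ge\frac{cK^{3\delta/8}r_j}{p_*G}.$$

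For large $K_0$, (13) therefore allows at most $\eta p_*G\le4\eta|\mathcal G|$ spoiled blocks.

Now let $b\in\mathcal G$ be resolved and not spoiled. Put

$$S=\{x\in\Omega_b:g>g''\},\qquad S'=\{x\in\Omega_b:g'>g''\},$$

and measure volumes relative to $\Omega_b$. Then $|S|=\langle Q_I\rangle_b$ and $|S'|=\langle Q'_I\rangle_b$. By Lemma 3,

$$|S\triangle S'|\ge\langle|Q_I-Q'_I|\rangle_b\ge\gamma.$$

Suppose $u_{i,b}>u^j_{i,b}$. Every point of $S'\setminus S$ has $g<g'$ and $\phi^j>0$, so it is misclassified. Hence

$$|S|-|S'|=|S\triangle S'|-2|S'\setminus S|\ge\gamma/2,$$

which gives $z_b>z'_b$. If instead $u_{i,b}<u^j_{i,b}$, every point of $S\setminus S'$ is misclassified, and the same argument gives $z_b<z'_b$. In both cases game $b$ is won.

At least $(1-12\eta)|\mathcal G|>(1-\alpha/2)|\mathcal G|$ games are thus won, contrary to (19). So (12) and (13) can hold together only outside a typical event. □

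### 4.5 Counting the candidates

PROOF OF THE LOWER BOUND IN THEOREM 1. Suppose that (3) holds under (8). Say that candidate $m$ of class 1 *serves* problem $j$ if, paired with some candidate of class 0, it has loss at most $\Gamma r_j^q$ in that problem. Let $Y_m$ be the number of problems that it serves.

By Lemma 1, (3) and Markov's inequality, each problem is served with probability at least $1-\delta/4$. This is true however the pair is selected, even by an oracle. Therefore

$$E\sum_mY_m\ge(1-\delta/4)J.$$

On the other hand, $Y_m\le1+\binom{Y_m}2$. Proposition 3 and a union bound over the candidates give

$$E\sum_mY_m\le M+CM^3J^2n^{-c}\le(1-\delta/2)J+C(\log n)^5n^{-c}.$$

These two inequalities are incompatible for large $n$. □

## 5 Discussion

When the log-odds function may be smoother than the class densities, Theorem 1 gives a quantitative form to the recommendation of [2]. Each class can be fitted with no regard to the other, and the minimax rates are still attainable, provided the selection step compares order $\log N$ candidates per class. No ingenuity in the models can replace these comparisons.

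The theorem also separates the two classification purposes considered in [2]. To reach a given sample size exponent, the classification entropy needs exactly twice as many candidates as the error rate. The entropy depends on the difference of the two scores, whereas the error rate depends only on their order. The lexicographic scores (7) exploit this freedom, and Section 4.4 shows that no construction gains more from it in the exponent.

The result is a worst-case statement, and it leaves several questions open. The upper bound uses the Itakura–Saito contrast and a validation sample; we do not claim that maximum likelihood fitting followed by BEC attains it. We have not determined whether the factor $1-\varepsilon$ can be removed from the lower bound. It would also be useful to find the exponent under a margin condition, and for models in which a few continuous parameters are estimated from both classes.
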